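# Zeroth-Order Non-Log-Concave Sampling with Near-Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

When a non-log-concave density $\pi\propto e^{-f}$ on $\mathbb R^d$ is accessible only through values of $f$, a natural goal is a sample whose law has relative Fisher information at most $\varepsilon$. Sahin, Sharif and Hashemi reach this goal with $\mathcal O(d^7L_m^4/\varepsilon^4)$ evaluations when both $f$ and $\nabla f$ are $L_m$-Lipschitz. We give a coordinate proximal sampler that needs $\mathcal O(dLK/\varepsilon+d\log(2d))$ evaluations in expectation. It assumes only that $\nabla f$ is $L$-Lipschitz and that the initial Kullback–Leibler divergence is at most $K$, and its amortized cost is $\mathcal O(1)$ evaluations per iteration. The bound also improves on those obtained by supplying recent gradient-based samplers with finite differences. We then prove that, in high dimension, every randomized algorithm needs $\widetilde\Omega(dLK/\varepsilon)$ exact evaluations. In that regime the two results determine the query complexity jointly in all four parameters, up to logarithmic factors.

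## 1 Introduction

We ask how many zeroth-order (ZO) evaluations of a smooth potential $f:\mathbb R^d\to\mathbb R$ are needed to sample from $\pi\propto\exp(-f)$ when $f$ is not convex. Following Balasubramanian et al. (2022), we measure accuracy by the relative Fisher information (FI). Sahin et al. (2026, Theorem 1) obtained the first ZO guarantee of this kind. Their variance-reduced Langevin method attains $\mathrm{FI}\le\varepsilon$ in $\mathcal O(d^7L_m^4/\varepsilon^4)$ iterations of constant expected cost. Here $L_m$ bounds the Lipschitz constants of both $f$ and $\nabla f$, and the initial Kullback–Leibler (KL) divergence $K$ is treated as a constant.

Recent work on gradient-based sampling sets a stronger benchmark. For $L$-smooth $f$, Chewi and Wibisono (2026) need $\widetilde{\mathcal O}(\sqrt d\,LK/\varepsilon)$ queries from an initialization with finite Rényi divergence, and Chen et al. (2026) lower the power of $d$. At $d+1$ function values per gradient, these methods cost $\widetilde{\mathcal O}(d^{1+a}LK/\varepsilon)$ for some $a>0$. Our **first main contribution** removes the factor $d^a$, the multiplicative logarithms and the Rényi assumption. We never estimate a full gradient. Instead we resample one coordinate at a time from an exact conditional law. The difficulty is that such an update regularizes the density in one direction only, while FI involves all directions and has no data-processing inequality. We resolve this with a short finishing procedure whose output has FI controlled by the entropy dissipation at its input.

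The **second main contribution** is a nearly matching lower bound. For small $\varepsilon$, the known FI lower bound is $(L/\varepsilon)^{1-o(1)}$ (Chewi et al., 2023), with no factor of $d$ or $K$. We construct targets on which the three costs multiply. The construction uses two devices that Zhou and Suzuki (2026) employ separately for first-order lower bounds: random tensor fields and hidden caps. Appendix A gives a fuller comparison.

Our results are as follows.

- We attain $\mathrm{FI}\le\varepsilon$ with $\mathcal O(dLK/\varepsilon+d\log(2d))$ expected evaluations, without assuming that $f$ is Lipschitz (Theorem 1).
- Under a Poincaré inequality, we attain squared total variation (TV) error $\varepsilon$ at a cost proportional to $d/\sqrt\varepsilon$, in place of $d^7/\varepsilon^4$ (Corollary 1).
- We prove that $\widetilde\Omega(dLK/\varepsilon)$ evaluations are necessary when $K$ lies between a logarithm and $d$, for $LK/\varepsilon$ ranging from polylogarithmic to stretched-exponential in $d$ (Theorem 2).

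## 2 Preliminaries

### 2.1 Zeroth-Order Sampling

An algorithm receives one draw $x_0\sim\nu_0$ and queries exact values of $f$ at adaptively chosen points of $\mathbb R^d$. It then returns a point. It may use randomness and unlimited computation, and its cost is the expected number of queries. The law of the output includes the randomness of $x_0$. Throughout, $K>0$ is a bound on $\mathrm{KL}(\nu_0\|\pi)$.

### 2.2 Fisher Information as a Stationarity Criterion

If $\nu$ has density $r$ with respect to $\pi$, its relative Fisher information is

$$\mathrm{FI}(\nu\|\pi):=\mathbb E_\nu\|\nabla\log r\|^2=4\int\|\nabla\sqrt r\|^2\,d\pi .$$

We set it to $+\infty$ unless $r$ exists and $\sqrt r\in H^1_{\mathrm{loc}}$. This is the squared norm of the Wasserstein gradient of $\mathrm{KL}(\cdot\|\pi)$ at $\nu$. Thus $\mathrm{FI}\le\varepsilon$ corresponds to approximate stationarity in non-convex optimization, and $K$ corresponds to the initial objective gap.

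### 2.3 Proximal Augmentation

For $L>0$, the proximal sampler (Lee et al., 2021; Chen et al., 2022) works with the joint law

$$\Pi\propto e^{-V},\qquad V(x,y):=f(x)+L\|x-y\|^2 .$$

Under $\Pi$ we have $x\sim\pi$ and $y\mid x\sim\mathcal N(x,I/(2L))$. Write $\pi_y$ for the law of $x$ given $y$. The law of a single coordinate $x_i$ given all other variables is

$$q_i(\tau\mid x_{-i},y_i)\propto\exp\big(-f(x_1,\dots,x_{i-1},\tau,x_{i+1},\dots,x_d)-L(\tau-y_i)^2\big).\tag{1}$$

To *update coordinate $i$* means to replace $x_i$ by a draw from (1).

For a law $\nu$ on $\mathbb R^d$, let $\nu^+$ be the joint law of $x\sim\nu$ and $y\mid x\sim\mathcal N(x,I/(2L))$. For a joint law $\rho$ with $y$-marginal $\rho^y$ and $\mathrm{KL}(\rho\|\Pi)<\infty$, define

$$D(\rho):=\mathbb E_{y\sim\rho^y}\mathrm{KL}\big(\rho(\cdot\mid y)\,\|\,\pi_y\big)=\mathrm{KL}(\rho\|\Pi)-\mathrm{KL}(\rho^y\|\Pi^y).\tag{2}$$

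## 3 Methods

We first describe the sampler and its guarantees, and then show that its cost cannot be substantially reduced.

### 3.1 Zeroth-Order Coordinate Proximal Sampling

We need a single regularity condition.

**Assumption 1.** The potential $f$ is differentiable, $\nabla f$ is $L$-Lipschitz, and $\int e^{-f}<\infty$.

Under this assumption, $V(\cdot,y)$ is $L$-strongly convex and $3L$-smooth. Hence (1) is a well-conditioned density on the line, and it can be sampled exactly from function values (Lemma 3).

**Algorithm 1.** The inputs are $x\sim\nu_0$ and an integer $N\ge1$. Set $m:=\lceil3d\log d\rceil$.

1. *Descent.* Draw $J$ uniformly from $\{0,\dots,N-1\}$. Repeat $J$ times: choose $i$ uniformly from $\{1,\dots,d\}$, draw a fresh $y_i\sim\mathcal N(x_i,1/(2L))$, and update coordinate $i$.
2. *Relaxation.* Draw $y\sim\mathcal N(x,I/(2L))$ and keep it fixed from now on. Repeat $m$ times: choose $i$ uniformly and update coordinate $i$.
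3. *Sweep.* Update coordinates $1,\dots,d$ in order, and return $x$.

Let $P$ be the Markov kernel of one descent iteration, and let $F$ be the kernel of stages 2 and 3 together. The next result explains the design.

**Proposition 1.** *Suppose Assumption 1 holds and $\mathrm{KL}(\nu\|\pi)<\infty$. Then*

$$D(\nu^+)\le3d\,\big[\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu P\|\pi)\big],\tag{3}$$

$$\mathrm{FI}(\nu F\|\pi)\le666\,L\,D(\nu^+).\tag{4}$$

The proof is in Appendix B.2. Inequality (3) is a direct consequence of the Gibbs entropy contraction of Ascolani et al. (2024). Inequality (4) is the new step. It has no dimension factor and no additive error, and it requires no smoothness of $\nu$. Together they say that either a descent iteration lowers the KL divergence appreciably, or finishing now already gives small FI.

**Theorem 1.** *Suppose Assumption 1 holds and $\mathrm{KL}(\nu_0\|\pi)\le K$. For every $N\ge1$, the output law $\hat\nu_N$ of Algorithm 1 satisfies*

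$$\mathrm{FI}(\hat\nu_N\|\pi)\le\frac{2000\,dLK}{N}.$$

*The algorithm performs at most $N+m+d$ coordinate updates and uses $\mathcal O(N+m+d+K)$ function evaluations in expectation. In particular, for $0<\varepsilon\le dL$, it attains $\mathrm{FI}(\hat\nu_N\|\pi)\le\varepsilon$ with*

$$\mathcal O\Big(\frac{dLK}{\varepsilon}+d\log(2d)\Big)$$

*expected evaluations, at an amortized cost of $\mathcal O(1)$ per update.*

The proof is in Appendix B.3. Compared with Theorem 1 of Sahin et al. (2026), the leading power of $d$ falls from seven to one, and that of $1/\varepsilon$ from four to one. The class of targets is also larger: it now contains Gaussians, whose potentials are not Lipschitz.

**Remark 1.** No method that spends $d$ values on each simulated gradient can match Theorem 1. Zhou and Suzuki (2026) show that $\exp(\Omega(\log^{1/3}d))$ first-order queries are needed to sample a well-conditioned strongly log-concave target to constant TV accuracy, even from a constant warm start. For such targets a small constant FI implies that accuracy, and Theorem 1 provides it with $\mathcal O(d\log d)$ values.

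A functional inequality gives a global guarantee, for which the descent stage alone suffices.

**Assumption 2.** Every smooth, compactly supported $\phi$ satisfies $\mathrm{Var}_\pi(\phi)\le C_{\mathrm{PI}}\,\mathbb E_\pi\|\nabla\phi\|^2$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $\mathrm{KL}(\nu_0\|\pi)\le K$, and $0<\varepsilon\le1$. Then $\|\nu_0P^N-\pi\|_{\mathrm{TV}}^2\le\varepsilon$ whenever*

$$N\ge\frac{12\,d\,(3+4LC_{\mathrm{PI}})(K+1)}{\sqrt\varepsilon},$$

*and these $N$ iterations use $\mathcal O(N)$ expected evaluations.*

The proof is in Appendix B.4. The corresponding bound of Sahin et al. (2026, Corollary 1) is $\mathcal O(d^7L_m^4C_{\mathrm{PI}}^4/\varepsilon^4)$.

### 3.2 A Nearly Matching Lower Bound

Call $(f,\nu_0)$ *admissible* if $f$ satisfies Assumption 1 and $\mathrm{KL}(\nu_0\|\pi)\le K$.

**Theorem 2.** *There is a universal constant $d_0$ with the following property. Let $d\ge d_0$, put $\ell:=\log(d+LK/\varepsilon)$, and suppose that*

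$$\min\{d,\ LK/\varepsilon\}\ge\ell^{40},\qquad3\ell\le K\le d.$$

*Any ZO algorithm whose output law has $\mathrm{FI}\le\varepsilon$ on all admissible pairs makes at least*

$$\frac{dLK}{\varepsilon\,\ell^{60}}$$

*expected evaluations on one of them. When $K=d$, this remains true if $\nu_0$ is fixed to be the known Gaussian $\mathcal N(0,\ell^4L^{-1}I)$.*

The proof is in Appendix B.5. We have not optimized the powers of $\ell$. In this regime the term $d\log(2d)$ in Theorem 1 is of lower order, so the query complexity is $\widetilde\Theta(dLK/\varepsilon)$.

We sketch the construction, ignoring logarithms. The target has $T\approx K$ wells along hidden orthogonal directions, and a typical starting point lies in any given well with probability about $p$. Each well that a law misses contributes about $p$ to its FI. For $p\approx\varepsilon/K$, an algorithm must therefore find most of the wells, which takes about $K/\varepsilon$ well-separated trials. We make the wells visible only where a random field is unusually large. Each separated point of this kind costs about $d$ function values, even after amortizing over the whole run.

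## 4 Conclusion

Exact coordinate updates reach Fisher information $\varepsilon$ with $\mathcal O(dLK/\varepsilon+d\log(2d))$ function values, and this is optimal up to logarithms in the regime of Theorem 2. It remains open to close the logarithmic gap and to prove the lower bound for $K\gg d$. Our results assume exact values of the entire potential. They do not cover the posterior sampling problem of Sahin et al. (2026), in which the prior is known only through a learned score.

## References

- Ascolani, F., Lavenant, H., and Zanella, G. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.
- Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- Balasubramanian, K., Chewi, S., Erdogdu, M. A., Salim, A., and Zhang, M. S. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.
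- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Chen, F., Chewi, S., Rakhlin, A., and Zhang, M. S. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.
- Chen, Y., Chewi, S., Salim, A., and Wibisono, A. Improved analysis for a proximal algorithm for sampling. COLT, 2022.
- Chewi, S., Gerber, P., Lee, H., and Lu, C. Fisher information lower bounds for sampling. ALT, 2023.
- Chewi, S., Gerber, P., Lu, C., Le Gouic, T., and Rigollet, P. The query complexity of sampling from strongly log-concave distributions in one dimension. COLT, 2022.
- Chewi, S. and Wibisono, A. Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859, 2026.
- Guo, W., Yuan, B., He, Y., Liang, J., Tao, M., and Chen, Y. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
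- Lee, Y. T., Shen, R., and Tian, K. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
- OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
- Roy, A., Shen, L., Balasubramanian, K., and Ghadimi, S. Stochastic zeroth-order discretizations of Langevin diffusions for Bayesian inference. *Bernoulli*, 2022.
- Sahin, M. B., Sharif, B., and Hashemi, A. Zeroth-order non-log-concave sampling with variance reduction and applications to inverse problems. ICML, 2026. arXiv:2605.30573.
- Takagi, H. and Nitanda, A. Alternating diffusion for proximal sampling with zeroth order queries. arXiv:2603.19633, 2026.
- Xia, Y. and Yuan, X.-T. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
- Zhou, H. and Suzuki, T. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

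## Appendix A. Comparison to Related Work

### A.1 Black-Box Sampling Algorithms

Roy et al. (2022) analyze ZO Langevin methods under strong log-concavity or a log-Sobolev inequality. Sahin et al. (2026) dispense with these conditions by working in FI. Their rate comes from balancing estimator variance, smoothing bias and discretization error, none of which arises with exact conditional draws. Takagi and Nitanda (2026) propose a different, diffusion-based ZO version of the proximal sampler.

Ascolani et al. (2024) prove that random-scan Gibbs sampling contracts KL at a rate of order $1/d$ on well-conditioned strongly log-concave targets. We apply their inequality to $\pi_y$. Our one-dimensional sampler follows the usual pattern of locating the mode and then rejecting; see Chewi et al. (2022) for rejection sampling in this setting.

### A.2 Gradient-Based Sampling Algorithms

Chewi and Wibisono (2026) is the closest work to our upper bound. They bound the FI of the ideal proximal sampler by its KL decrease, and we follow the same principle. They implement each draw from $\pi_y$ to high accuracy in Rényi divergence. Proposition 1 avoids this inner accuracy requirement, and our finishing procedure runs only once. The subpolynomial gradient complexities of OpenAI (2026) and Guo et al. (2026) concern TV accuracy under strong log-concavity or functional inequalities.

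**Table 1.** Function values needed for $\mathrm{FI}\le\varepsilon$. Starred rows are first-order bounds multiplied by $d$, with no charge for finite-difference error.

| Reference | Function values | Further conditions |
|---|---|---|
| Sahin et al. (2026) | $\mathcal O(d^7L_m^4/\varepsilon^4)$ | $f$ Lipschitz, $K$ constant |
| Balasubramanian et al. (2022)* | $\mathcal O(d^2L^2K/\varepsilon^2)$ | none |
| Chewi and Wibisono (2026)* | $\widetilde{\mathcal O}(d^{3/2}LK/\varepsilon)$ | finite initial Rényi divergence |
| Chen et al. (2026)* | $\widetilde{\mathcal O}(d^{1+a}LK/\varepsilon)$ for a constant $a\in(0,\tfrac12)$ | finite initial Rényi divergence |
| **Theorem 1** | $\mathcal O(dLK/\varepsilon+d\log(2d))$ | none |
| **Theorem 2** | $\widetilde\Omega(dLK/\varepsilon)$ | regime of Theorem 2 |

### A.3 Lower Bounds

Chewi et al. (2023) introduced hidden bumps for FI lower bounds. Zhou and Suzuki (2026) use hidden caps for a first-order lower bound under a log-Sobolev inequality. For their separate dimension lower bound, they use high-degree Gaussian tensor fields, smooth gates, and an energy test analyzed by first and second moments. Our Lemma 4 is of the same type.

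What we add is to gate many wells by one field, to show that their FI contributions add (Lemma 5), and to bound the number of separated high-energy points that value queries can find (Lemma 6). Joint dimension and accuracy lower bounds for ZO optimization appear in Xia and Yuan (2026).

## Appendix B. Theoretical Results

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for Hessians. The constants in $\lesssim$ and $\mathcal O(\cdot)$ are universal.

Let $E_i$ denote integration over $x_i$ against (1), that is, conditional expectation under $\Pi$ given $(x_{-i},y)$. If $\rho=r\Pi$, updating coordinate $i$ produces the law $\rho E_i:=(E_ir)\Pi$. Put

$$\kappa_i(\rho):=\mathbb E_\rho\,\mathrm{KL}\big(\rho(\cdot\mid x_{-i},y)\,\|\,q_i(\cdot\mid x_{-i},y_i)\big).$$

The chain rule for KL gives

$$\kappa_i(\rho)=\mathrm{KL}(\rho\|\Pi)-\mathrm{KL}(\rho E_i\|\Pi)=D(\rho)-D(\rho E_i).\tag{5}$$

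### B.1 Lemmas

We first collect standard facts. For (a) see Bakry et al. (2014), for (b) Balasubramanian et al. (2022), and for (d) Ball (1997). Part (c) follows from dominated convergence.

**Lemma 1.**

*(a) If $q\propto e^{-U}$ and $U$ is $\alpha$-strongly convex, then $\mathrm{Cov}(q)\preceq I/\alpha$, and every $\nu$ satisfies*
$$W_2^2(\nu,q)\le\tfrac2\alpha\mathrm{KL}(\nu\|q)\le\tfrac1{\alpha^2}\mathrm{FI}(\nu\|q).$$

*(b) The functionals $\mathrm{KL}(\cdot\|\pi)$ and $\mathrm{FI}(\cdot\|\pi)$ are convex and lower semicontinuous in TV.*

*(c) Suppose $\mathrm{KL}(\nu\|q)<\infty$. Clip $d\nu/dq$ to $[1/M,M]$ and normalize to obtain $\nu^{(M)}$. As $M\to\infty$, we have $\nu^{(M)}\to\nu$ in TV and $\mathrm{KL}(\nu^{(M)}\|q)\to\mathrm{KL}(\nu\|q)$.*

*(d) If $u$ is uniform on the unit sphere of a $d'$-dimensional subspace, then $\mathbb P(|\langle u,v\rangle|>a\|v\|)\le2e^{-d'a^2/2}$ for every vector $v$ and every $a\ge0$.*

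The next lemma is a special case of the main theorem of Ascolani et al. (2024). We include their transport argument for completeness.

**Lemma 2.** *Under Assumption 1, if $\mathrm{KL}(\rho\|\Pi)<\infty$, then $\sum_{i=1}^d\kappa_i(\rho)\ge D(\rho)/3$.*

*Proof.* Fix $y$ and write $q=\pi_y$, $U=V(\cdot,y)$ and $\sigma=\rho(\cdot\mid y)$. By the chain rule, it suffices to show

$$\sum_i\mathrm{KL}(\sigma_{-i}\|q_{-i})\le\big(d-\tfrac13\big)\mathrm{KL}(\sigma\|q),$$

where the subscript denotes the marginal of $x_{-i}$. The left side is lower semicontinuous. By clipping and then approximating in $L^1(q)$, we may assume that $d\sigma/dq$ is continuous and lies between two positive constants.

Let $R$ be the Knothe–Rosenblatt map from $\sigma$ to $q$. Its component $R_i$ depends on $x_1,\dots,x_i$ and is an increasing $C^1$ bijection in $x_i$, and $\prod_i\partial_iR_i=\sigma/(q\circ R)$. Put $w=R(x)-x$, and let $\sigma^i$ be the image of $\sigma$ under $x\mapsto x+w_ie_i/3$. A change of variable in $x_i$, followed by $3L$-smoothness and concavity of the logarithm, gives

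$$\begin{aligned}\mathrm{KL}(\sigma^i\|q)-\mathrm{KL}(\sigma\|q)&=\mathbb E_\sigma\big[U(x+w_ie_i/3)-U(x)-\log(\tfrac23+\tfrac13\partial_iR_i)\big]\\&\le\tfrac13\mathbb E_\sigma\big[w_i\partial_iU+\tfrac L2w_i^2-\log\partial_iR_i\big].\end{aligned}$$

By $L$-strong convexity, the sum over $i$ is at most

$$\tfrac13\mathbb E_\sigma\Big[U\circ R-U-\log\frac{\sigma}{q\circ R}\Big]=-\tfrac13\mathrm{KL}(\sigma\|q).$$

Finally, $\sigma^i$ has marginal $\sigma_{-i}$, so $\mathrm{KL}(\sigma_{-i}\|q_{-i})\le\mathrm{KL}(\sigma^i\|q)$. $\square$

The cost of an update can be charged to the entropy that it removes.

**Lemma 3.** *Under Assumption 1, coordinate $i$ can be updated exactly using values of $f$. If the input $(x,y)$ has law $\rho$, the expected number of evaluations is $\mathcal O(1+\kappa_i(\rho))$.*

*Proof.* Rescale the coordinate by $\sqrt L$. Then (1) is proportional to $e^{-v}$, where all difference quotients of $v'$ lie in $[1,3]$. Let $\tau_0$ be the current coordinate and $\tau_*$ the minimizer of $v$. The central difference

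$$c(\tau):=\tfrac12\big(v(\tau+1)-v(\tau-1)\big)=\tfrac12\int_{-1}^1v'(\tau+u)\,du$$

also has difference quotients in $[1,3]$, and $|c-v'|\le\frac12\int_0^12u\,du=\frac12$.

Starting at $\tau_0$, iterate $\tau\leftarrow\tau-c(\tau)/2$ until $|c(\tau)|\le\frac12$. Each step at least halves $|c|$, so this takes $\mathcal O(1+\log(1+|\tau_0-\tau_*|))$ evaluations. At termination $|v'(\tau)|\le1$, and hence

$$u^2/4-1\le v(\tau+u)-v(\tau)\le v'(\tau)u+3u^2/2\qquad\text{for all }u.$$

Now propose $u\sim\mathcal N(0,2)$ and accept $\tau+u$ with probability $\exp(v(\tau)-v(\tau+u)+u^2/4-1)$, repeating until acceptance. The left inequality shows that this is a valid rejection sampler for $e^{-v}$. The right inequality shows that each trial succeeds with probability at least $e^{-1}/\sqrt6$.

For $\tau'$ with density proportional to $e^{-v}$, integration by parts gives $\mathbb E(\tau'-\tau_*)^2\le\mathbb E[(\tau'-\tau_*)v'(\tau')]=1$. Applying Lemma 1(a) conditionally on $(x_{-i},y)$ then yields $\mathbb E_\rho(\tau_0-\tau_*)^2\le4\kappa_i(\rho)+2$. This bounds the expected cost. $\square$

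### B.2 Proof of Proposition 1

The density (1) depends on $y$ only through $y_i$, so $\nu P$ is the $x$-marginal of $\frac1d\sum_i\nu^+E_i$. Also $\mathrm{KL}(\nu^+\|\Pi)=\mathrm{KL}(\nu\|\pi)$. Data processing, convexity, (5) and Lemma 2 give

$$\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu P\|\pi)\ge\frac1d\sum_i\kappa_i(\nu^+)\ge\frac{D(\nu^+)}{3d}.\tag{6}$$

This proves (3).

For (4), we may assume that $d\nu/d\pi$ lies between two positive constants. Indeed, the approximations in Lemma 1(c) satisfy $\limsup D((\nu^{(M)})^+)\le D(\nu^+)$, by (2) and lower semicontinuity of KL. They also satisfy $\nu^{(M)}F\to\nu F$ in TV, so (4) passes to the limit.

Let $\rho_k=r_k\Pi$ be the law of $(x,y)$ after $k$ updates in stages 2 and 3, averaged over the random indices. Thus $\rho_0=\nu^+$, and $r_0$ depends only on $x$. Write $D_k=D(\rho_k)$ and $\Delta_k=D_{k-1}-D_k$. For $1\le k\le m$, convexity, (5) and Lemma 2 give

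$$\Delta_k\ge\frac1d\sum_i\kappa_i(\rho_{k-1})\ge\frac{D_{k-1}}{3d}.\tag{7}$$

Consequently $D_k\le e^{-k/(3d)}D_0$ for $k\le m$, and $D_m\le D_0/d$.

**Step 1: differentiating one update.** Let $\rho=r\Pi$. For a vector-valued function $\phi$, set

$$\delta_i\phi:=\mathbb E_\rho[\phi\mid x_{-i},y]-E_i\phi.$$

If $\phi$ is $c$-Lipschitz in $x_i$, then Lemma 1(a), applied to $q_i$, gives

$$\mathbb E_\rho\|\delta_i\phi\|^2\le\frac{2c^2}{L}\kappa_i(\rho).\tag{8}$$

Let $\mathsf D$ be a vector of constant-coefficient first-order derivatives, none of which involves $\partial_{x_i}$. Since $\mathsf D\log q_i=-\mathsf DV+E_i\mathsf DV$, we have

$$\mathsf DE_ir=E_i\big[\mathsf Dr-r(\mathsf DV-E_i\mathsf DV)\big]=E_i\big[\mathsf Dr-r\,\delta_i(\mathsf DV)\big].\tag{9}$$

The Cauchy–Schwarz inequality then gives

$$\int\frac{\|\mathsf DE_ir\|^2}{E_ir}\,d\Pi\le\mathbb E_\rho\big\|\mathsf D\log r-\delta_i(\mathsf DV)\big\|^2.\tag{10}$$

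To justify the differentiation, note that $q_i$ and its parameter derivatives have Gaussian tails, locally uniformly in the parameters. Moreover, $E_i\|\mathsf DV-E_i\mathsf DV\|$ is uniformly bounded, because $\nabla V$ is Lipschitz and $q_i$ has variance at most $1/L$. Every $r_k$ lies between the same positive constants as $r_0$. Induction using (9) now shows that $r_k$ is $C^1$ with bounded gradient in $y$ for $k\le m$. Likewise, $r_{m+i}$ is $C^1$ with bounded gradient in $(x_1,\dots,x_i,y)$, since it does not depend on $x_i$. These are the only derivatives used below.

**Step 2: relaxation.** Let $I_k=\mathbb E_{\rho_k}\|\nabla_y\log r_k\|^2$, so that $I_0=0$. Fix $1\le k\le m$ and take $\rho=\rho_{k-1}$ in Step 1. Since $\nabla_yV=2L(y-x)$, we have $\delta_i(\nabla_yV)=a_ie_i$ for a scalar function $a_i$. By (8) and (7), the vector $a=(a_1,\dots,a_d)$ satisfies

$$\frac1d\mathbb E_\rho\|a\|^2\le b_k:=8L\Delta_k.$$

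We have $r_k=\frac1d\sum_iE_ir_{k-1}$. Convexity of $(v,r)\mapsto\|v\|^2/r$ and (10) give

$$\begin{aligned}I_k&\le\frac1d\sum_i\mathbb E_\rho\|\nabla_y\log r_{k-1}-a_ie_i\|^2\\&=I_{k-1}-\frac2d\mathbb E_\rho\langle\nabla_y\log r_{k-1},a\rangle+\frac1d\mathbb E_\rho\|a\|^2\\&\le I_{k-1}+2\sqrt{I_{k-1}b_k/d}+b_k.\end{aligned}$$

By induction,

$$\sqrt{I_k}\le\sum_{j\le k}\sqrt{b_j/d}+\Big(\sum_{j\le k}b_j\Big)^{1/2}.$$

The last term is at most $\sqrt{8LD_0}$. Split the first sum into consecutive blocks of at most $d$ terms, indexed by $n=0,1,\dots$. By Cauchy–Schwarz, block $n$ contributes at most $\sqrt{8LD_{nd}}\le e^{-n/6}\sqrt{8LD_0}$. Since $\sum_{n\ge0}e^{-n/6}<7$, we obtain

$$\sqrt{I_m}\le8\sqrt{8LD_0}.\tag{11}$$

**Step 3: sweep.** For $0\le i\le d$, define

$$\mathsf D_i:=\nabla_y+\sum_{j\le i}e_j\partial_{x_j},\qquad\Gamma_i:=\mathbb E_{\rho_{m+i}}\|\mathsf D_i\log r_{m+i}\|^2.$$

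Then $\Gamma_0=I_m$. Because $r_{m+i}=E_ir_{m+i-1}$ does not depend on $x_i$, we have $\mathsf D_ir_{m+i}=\mathsf D_{i-1}r_{m+i}$.

The $j$th component of $\mathsf D_{i-1}V$ is $\partial_jf(x)$ for $j<i$ and $2L(y_j-x_j)$ for $j\ge i$. This vector is $\sqrt5L$-Lipschitz in $x_i$. By (10), (8), (5) and the triangle inequality in $L^2$,

$$\sqrt{\Gamma_i}\le\sqrt{\Gamma_{i-1}}+\sqrt{10L\Delta_{m+i}}.$$

We have $\sum_i\sqrt{\Delta_{m+i}}\le\sqrt{dD_m}\le\sqrt{D_0}$. Together with (11), this gives

$$\Gamma_d\le(8\sqrt8+\sqrt{10})^2LD_0\le666\,LD_0.$$

**Step 4: removing $y$.** The density of $\nu F$ with respect to $\pi$ is $\bar r(x)=\mathbb E\,r_{m+d}(x,x+\xi)$, where $\xi\sim\mathcal N(0,I/(2L))$. Since $\mathsf D_d=\nabla_x+\nabla_y$, we have $\nabla\bar r(x)=\mathbb E\,(\mathsf D_dr_{m+d})(x,x+\xi)$. Cauchy–Schwarz gives $\mathrm{FI}(\nu F\|\pi)\le\Gamma_d$, which proves (4). $\square$

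### B.3 Proof of Theorem 1

Let $\nu_k=\nu_0P^k$, so that $\hat\nu_N=\frac1N\sum_{k<N}\nu_kF$. By convexity of FI, Proposition 1 and telescoping,

$$\mathrm{FI}(\hat\nu_N\|\pi)\le\frac{666L}{N}\sum_{k<N}D(\nu_k^+)\le\frac{1998\,dLK}{N}.$$

For the cost, condition on $J$. By (6), (7) and (5), the quantity $\kappa_i$ of each update, averaged over $i$ when $i$ is random, is at most the decrease in KL at that update. Drawing $y$ at the start of stage 2 leaves the KL divergence unchanged. These quantities therefore sum to at most $K$. Lemma 3 bounds the expected number of evaluations by $\mathcal O(N+m+d+K)$.

Finally, take $N=\lceil2000\,dLK/\varepsilon\rceil$. If $\varepsilon\le dL$, then $K\le N$, and the cost is $\mathcal O(N+m+d)$. $\square$

### B.4 Proof of Corollary 1

Let $\phi$ be bounded with $\mathbb E_\pi\phi=0$. The kernel $P$ is reversible for $\pi$. Apply (3) to $\nu=(1+\eta\phi)\pi$ and compare the terms of order $\eta^2$ as $\eta\to0$. This gives

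$$\mathbb E_\pi\phi^2-\mathbb E_\pi(P\phi)^2\ge\frac1{3d}\mathbb E_\Pi\mathrm{Var}(\phi\mid y).$$

Set $g(y)=\mathbb E_\Pi[\phi\mid y]$. Then $\nabla g=2L\,\mathrm{Cov}(\phi,x\mid y)$, so $\|\nabla g\|^2\le4L\,\mathrm{Var}(\phi\mid y)$ by Lemma 1(a). Poincaré constants are subadditive under convolution, so $\Pi^y$ has constant at most $C_{\mathrm{PI}}+1/(2L)$. Hence

$$\mathbb E_\pi\phi^2=\mathbb E_\Pi\mathrm{Var}(\phi\mid y)+\mathrm{Var}_{\Pi^y}(g)\le(3+4LC_{\mathrm{PI}})\,\mathbb E_\Pi\mathrm{Var}(\phi\mid y).$$

Put $\lambda^{-1}=3d(3+4LC_{\mathrm{PI}})$. The two displays show that $\chi^2(\nu P^N\|\pi)\le e^{-\lambda N}\chi^2(\nu\|\pi)$ whenever $d\nu/d\pi$ is bounded.

Now let $r=d\nu_0/d\pi$ and $M=2(K+1)/\sqrt\varepsilon$. Since $\mathbb E_{\nu_0}(\log r)_+\le K+1$, we have $\nu_0(\log r>M)\le\sqrt\varepsilon/2$. Let $\nu'$ be $\nu_0$ conditioned on $\{\log r\le M\}$. Then $\|\nu'-\nu_0\|_{\mathrm{TV}}\le\sqrt\varepsilon/2$ and $d\nu'/d\pi\le2e^M$. The hypothesis on $N$ says that $\lambda N\ge2M$, so

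$$\|\nu'P^N-\pi\|_{\mathrm{TV}}^2\le\tfrac14\chi^2(\nu'P^N\|\pi)\le\tfrac12e^{-M}\le M^{-2}\le\varepsilon/4.$$

The triangle inequality gives the claim. As in B.3, the expected cost is $\mathcal O(N+K)=\mathcal O(N)$. $\square$

### B.5 Proof of Theorem 2

Since $\ell\ge\log d_0$, we may assume that $\ell$ exceeds any given universal constant. In this subsection, $o(1)$ denotes a quantity that tends to zero as $\ell\to\infty$, uniformly in all other parameters. Rescaling space preserves KL divergences and the ratio $\varepsilon/L$. We therefore take $L=\ell^4$, so that the Gaussian in the theorem is $\gamma:=\mathcal N(0,I)$.

**Parameters.** Set

$$n=\lceil4\ell^3\rceil,\quad s=\frac{\sqrt d}{\ell^9},\quad T=\Big\lceil\frac K{\ell^{34}}\Big\rceil,\quad p=\frac{\ell\varepsilon}{T},\quad t=\sqrt{2\log\frac1p},\quad Q=\Big\lceil\frac{s^2}{p\ell}\Big\rceil.$$

The hypotheses of the theorem imply

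$$s^2\ge\ell^{22},\qquad T\le\min\Big\{\frac{2d}{\ell^{34}},\frac K{2\ell}\Big\},\qquad e^{-\ell}\le p\le\frac1\ell,\qquad\frac{dLK}{\varepsilon\ell^{58}}\le Q\le e^{2\ell}.\tag{12}$$

In particular, $1\le t\le\sqrt{2\ell}$.

**The hard family.** Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $G\in(\mathbb R^d)^{\otimes n}$ have independent standard Gaussian entries. Independently, let $u_1,\dots,u_T$ be a uniformly random orthonormal family. Define

$$\Phi(x)=s\,\vartheta\Big(\frac{4\|x\|^2}d-1\Big)\Big(\frac x{\|x\|}\Big)^{\otimes n},\qquad H(x)=\langle G,\Phi(x)\rangle,$$

with $\Phi(0)=0$. Note that $\|\Phi(x)\|\le s$, with equality when $\|x\|^2\ge d/2$. Define the gate $\chi$, the well profile $\psi$ and the potential $f$ by

$$\chi(x)=\vartheta\Big(\frac{4H(x)}{s^2}-1\Big)\,\vartheta\Big(4-\ell\Big(\frac{\|x\|}{\sqrt d}-1\Big)\Big),\qquad\psi(\tau)=\vartheta(\ell(\tau-t)),$$

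$$B(x)=2\ell\,\chi(x)\sum_{j=1}^T\psi(\langle u_j,x\rangle),\qquad f(x)=\frac{\|x\|^2}2-H(x)-B(x).$$

The initial law is $\mu:=Z^{-1}e^H\gamma$, where $Z=\int e^H\,d\gamma$. Thus $\pi\propto e^B\mu$, and $\mu$ does not depend on the $u_j$. Finally, put

$$S(a,b):=\{x:\ H(x)\ge as^2,\ \|x\|\le\sqrt d\,(1+b/\ell)\}.$$

Then $\chi=1$ on $S(\frac12,3)$ and $\chi=0$ outside $S(\frac14,4)$.

**Lemma 4.** *There is an event $\mathcal G$, depending only on $G$ and of probability $1-o(1)$, on which the following hold for every choice of $u_1,\dots,u_T$.*

*(a) Everywhere, $\|\nabla H\|\lesssim\sqrt d/\ell^4$, $\|\nabla^2H\|\lesssim1/\ell$ and $\|\nabla B\|\lesssim\ell^2\sqrt T$.*

*(b) The potential $f$ satisfies Assumption 1, $\mathrm{KL}(\mu\|\pi)\le K$ and $\mathrm{KL}(\gamma\|\pi)\le d$.*

*(c) $Z\ge e^{s^2/2}/4$ and $\mu(S(\frac34,1))\ge1-1/\ell$.*

*Proof.* (a) Let $\|G\|_{\mathrm{inj}}$ be the supremum of $\langle G,\theta_1\otimes\dots\otimes\theta_n\rangle$ over unit vectors. The sphere has a $1/(2n)$-net of size at most $(5n)^d$. Restricting each factor to this net decreases the supremum by at most a factor of two. Therefore

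$$\mathbb P\big(\|G\|_{\mathrm{inj}}>\ell^2\sqrt d\big)\le(5n)^{nd}e^{-\ell^4d/8}=o(1).$$

Suppose $\|G\|_{\mathrm{inj}}\le\ell^2\sqrt d$. At unit vectors, the polynomial $g(\theta)=\langle G,\theta^{\otimes n}\rangle$ has gradient and Hessian bounded by $n\|G\|_{\mathrm{inj}}$ and $n^2\|G\|_{\mathrm{inj}}$. On $\{\|x\|\ge\sqrt d/2\}$, both $x/\|x\|$ and the radial cutoff in $\Phi$ have first derivatives $\mathcal O(d^{-1/2})$ and second derivatives $\mathcal O(d^{-1})$. Since $s\|G\|_{\mathrm{inj}}\le d/\ell^7$, the chain rule gives $|H|\le d/\ell^7$ and the stated bounds on $\nabla H$ and $\nabla^2H$.

It follows that $\|\nabla\chi\|\lesssim\ell^{14}/\sqrt d$ and $\|\nabla^2\chi\|\lesssim\ell^{28}/d$. By orthonormality, $\sum_j\psi(\langle u_j,x\rangle)$ has gradient $\mathcal O(\ell\sqrt T)$ and Hessian $\mathcal O(\ell^2)$. Using $T\le2d/\ell^{34}$, we get

$$\|\nabla B\|\lesssim\ell\big(T\|\nabla\chi\|+\ell\sqrt T\big)\lesssim\ell^2\sqrt T,$$

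$$\|\nabla^2B\|\lesssim\ell\big(T\|\nabla^2\chi\|+\ell\sqrt T\|\nabla\chi\|+\ell^2\big)\lesssim\ell^3.$$

(b) These estimates give $\|\nabla^2f\|\le\ell^4$. The function $e^{-f}$ is integrable because $H$ and $B$ are bounded. Since $0\le B\le2\ell T$, we have $\mathrm{KL}(\mu\|\pi)\le2\ell T\le K$ and $\mathrm{KL}(\gamma\|\pi)\le2d/\ell^7+2\ell T\le d$.

(c) Let $\theta,\theta'$ be independent uniform unit vectors, and put $Z'=\mathbb E_\theta e^{sg(\theta)}$. Then $Z\ge\gamma(\|x\|^2\ge d/2)\,Z'\ge Z'/2$ and $\mathbb E_GZ'=e^{s^2/2}$. The even moments of $\langle\theta,\theta'\rangle$ are at most those of $\mathcal N(0,1/d)$, so

$$\frac{\mathbb E_GZ'^2}{(\mathbb E_GZ')^2}=\mathbb E\,e^{s^2\langle\theta,\theta'\rangle^n}\le\mathbb E\,e^{s^2\langle\theta,\theta'\rangle^2}\le(1-2s^2/d)^{-1/2}=1+o(1).$$

By Chebyshev's inequality, $Z\ge e^{s^2/2}/4$ with probability $1-o(1)$.

For $\|x\|^2\ge d/2$, tilting the law of $G$ by $e^{H(x)-s^2/2}$ gives $H(x)$ the law $\mathcal N(s^2,s^2)$. Hence

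$$e^{-s^2/2}\,\mathbb E_G\int_{S(3/4,1)^c}e^H\,d\gamma\le\gamma\Big(\frac{\|x\|^2}d\notin\big[\tfrac12,(1+\tfrac1\ell)^2\big]\Big)+\mathbb P\big(\mathcal N(s^2,s^2)<\tfrac34s^2\big)\lesssim\frac{\ell^2}d+\frac1{s^2}.$$

The right side is $\mathcal O(\ell^{-22})$. Markov's inequality and the lower bound on $Z$ complete the proof. $\square$

Write $S:=S(\frac23,2)$, and define

$$A_j:=\{x\in S:\ |\langle u_j,x\rangle|\le t,\ |\langle u_j,\nabla H(x)\rangle|\le1/\ell\}.$$

The next lemma shows that a law with small FI concentrates on $S$ and avoids most of the sets $A_j$.

**Lemma 5.** *On $\mathcal G$, every $\nu$ with $\mathrm{FI}(\nu\|\pi)\le\varepsilon$ satisfies $\nu(S)=1-o(1)$ and $\frac1T\sum_j\nu(A_j)=o(1)$.*

*Proof.* Since $\pi\propto e^B\mu$ and $\varepsilon\le T$, we have

$$\mathrm{FI}(\nu\|\mu)\le2\varepsilon+2\sup\|\nabla B\|^2\lesssim\ell^4T.$$

The potential of $\mu$ is $\frac12$-strongly convex, so Lemma 1(a) gives $W_2(\nu,\mu)\lesssim\ell^2\sqrt T\lesssim\sqrt d/\ell^{15}$. Under an optimal coupling, the norms of the two points differ by $\mathcal O(\sqrt d/\ell^{15})$ in mean absolute value. Their values of $H$ differ by $\mathcal O(d/\ell^{19})=\mathcal O(s^2/\ell)$. Markov's inequality and Lemma 4(c) give $\nu(S)\ge1-\mathcal O(1/\ell)$.

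For the second claim, fix $j$ and a line $\{z+\tau u_j:\tau\in\mathbb R\}$, with $z\perp u_j$, that meets $A_j$. Consider the segment $\tau\in\Lambda:=[-t,t+2/\ell]$. It has length at most $3\sqrt\ell$ and contains a point of $A_j$. At that point $H$ has slope at most $1/\ell$ along the line, and $\|\nabla^2H\|\lesssim1/\ell$ everywhere. Thus $H$ varies by $\mathcal O(1)$ on the segment. The norm varies by at most $3\sqrt\ell\le\sqrt d/\ell$. The segment therefore lies in $S(\frac12,3)$, where $\chi=1$.

The terms $\psi(\langle u_i,x\rangle)$ with $i\ne j$ are constant on the line. So on the segment, the density of $\pi$ is within universal constant factors of $c_zw(\tau)$, where $c_z>0$ and

$$w(\tau):=\exp\big(-\tau^2/2+2\ell\psi(\tau)\big).$$

We have $\int_{-t}^tw\le3$ and $w\gtrsim p$ on $\Lambda$. On $\Lambda':=[t+1/\ell,t+2/\ell]$, we have $w\gtrsim pe^{2\ell}\ge e^\ell$.

Every absolutely continuous $h$ satisfies $\sup_\Lambda h^2\le2\ell\int_{\Lambda'}h^2+2|\Lambda|\int_\Lambda(h')^2$. Consequently,

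$$\int_{-t}^th^2w\lesssim\ell e^{-\ell}\int_\Lambda h^2w+\frac{\sqrt\ell}p\int_\Lambda(h')^2w.$$

Apply this to $h=\sqrt{d\nu/d\pi}$, which is absolutely continuous on almost every line parallel to $u_j$. Integrating over the lines that meet $A_j$ gives

$$\nu(A_j)\lesssim\ell e^{-\ell}+\frac{\sqrt\ell}p\int\langle u_j,\nabla h\rangle^2\,d\pi.$$

Since the $u_j$ are orthonormal, the integrals sum to at most $\varepsilon/4=pT/(4\ell)$. Hence $\frac1T\sum_j\nu(A_j)\lesssim\ell e^{-\ell}+\ell^{-1/2}$. $\square$

In contrast, when an algorithm with few queries lands in $S$, it almost always lands in $A_j$.

**Lemma 6.** *Suppose an algorithm receives $x_0\sim\mu$, queries $f$ at $x_1,\dots,x_{Q-1}$, and outputs $x_Q$. Then, uniformly in $j$,*

$$\mathbb P\big(\mathcal G\cap\{x_Q\in S\setminus A_j\}\big)=o(1),$$

*where the probability is over the instance, the initial point and the algorithm.*

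*Proof.* Let $f^{(j)}$ be $f$ with the $j$th summand of $B$ removed. Run the algorithm on $f^{(j)}$ with the same $x_0$ and the same random seed, and call the resulting points $z_1,\dots,z_Q$. This *reference run* is determined by $G$, $x_0$, the seed and $(u_i)_{i\ne j}$.

Call a reference point *active* if it lies in $S(\frac14,4)$. Among the directions $z_k/\|z_k\|$ of the active points, greedily choose a maximal family $\theta_1,\dots,\theta_M$ with $\|\theta_a\pm\theta_b\|\ge1/\ell$ for both signs and all $a\ne b$.

**Step 1: there are few separated active points.** For $a\ne b$,

$$|\langle\theta_a,\theta_b\rangle|^n\le\big(1-\tfrac1{2\ell^2}\big)^n\le e^{-2\ell}\le1/Q.$$

Hence $\|\sum_a\theta_a^{\otimes n}\|^2\le2M$. Let $\mathcal P$ be the orthogonal projection onto the span of $\Phi(z_1),\dots,\Phi(z_Q)$. Each $\theta_a^{\otimes n}$ lies in this span and satisfies $\langle G,\theta_a^{\otimes n}\rangle\ge s/4$. Therefore $Ms/4\le\|\mathcal PG\|\sqrt{2M}$, that is,

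$$M\le32\|\mathcal PG\|^2/s^2.\tag{13}$$

The pair $(G,x_0)$ has density $e^{H(x_0)}/Z$ with respect to a pair of independent standard Gaussians. On $\mathcal G$, Lemma 4(c) bounds this density by

$$4\exp\big(\langle G,\Phi(x_0)\rangle-\|\Phi(x_0)\|^2/2\big).$$

This is four times the density of a probability law $\widetilde{\mathbb P}$. Under $\widetilde{\mathbb P}$ we have $x_0\sim\gamma$ and $G=\Phi(x_0)+G'$, where $G'$ is standard Gaussian and independent of $x_0$, the $u_i$ and the seed.

Work under $\widetilde{\mathbb P}$, and condition on $x_0$, the $u_i$ and the seed. The value $f^{(j)}(z)$ is then determined by $z$ and the single linear measurement $\langle G',\Phi(z)\rangle$. Apply Gram–Schmidt to $\Phi(z_1),\dots,\Phi(z_Q)$. Each new unit vector is determined by the earlier measurements and is orthogonal to their directions. Given those measurements, its inner product with $G'$ is therefore standard normal. It follows that $\widetilde{\mathbb E}\|\mathcal PG'\|^2\le Q$, and so $\widetilde{\mathbb E}\|\mathcal PG\|^2\le2s^2+2Q$. By (13),

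$$\mathbb E[M\mathbf 1_{\mathcal G}]\le256\Big(1+\frac Q{s^2}\Big)\lesssim1+\frac1{p\ell}.\tag{14}$$

**Step 2: the reference run misses well $j$.** Return to the original law, and condition on $G$, $x_0$, the seed and $(u_i)_{i\ne j}$. The reference run is now fixed. The vector $u_j$ is uniform on the unit sphere of a subspace of dimension $d-T+1\ge d(1-1/\ell)$.

By maximality, each active direction can be written as $\pm\theta_a+v$ with $\|v\|\le1/\ell$. By Lemma 1(d), all of these at most $Q$ remainders satisfy $\sqrt d\,|\langle u_j,v\rangle|\le3/\sqrt\ell$, except with probability $2Qe^{-4\ell}\le2e^{-2\ell}$. Since $1\le t\le\sqrt{2\ell}$, the same lemma gives, for each $a$,

$$\mathbb P\big(\sqrt d\,|\langle u_j,\theta_a\rangle|>t-9/\sqrt\ell\big)\le2\exp\Big(-\tfrac12\big(1-\tfrac1\ell\big)\big(t-9/\sqrt\ell\big)^2\Big)\lesssim p.$$

Outside these exceptional events, every active point satisfies

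$$|\langle u_j,z_k\rangle|\le(1+4/\ell)\big(t-6/\sqrt\ell\big)\le t.\tag{15}$$

On $\mathcal G$, the conditional second moment of $\langle u_j,\nabla H(z_Q)\rangle$ is at most $2\|\nabla H(z_Q)\|^2/d\lesssim\ell^{-8}$. Thus, except with probability $\mathcal O(\ell^{-6})$,

$$|\langle u_j,\nabla H(z_Q)\rangle|\le1/\ell.\tag{16}$$

Now remove the conditioning. By (14), the probability that $\mathcal G$ holds and either (15) or (16) fails is at most a constant times

$$p\,\mathbb E[M\mathbf 1_{\mathcal G}]+e^{-2\ell}+\ell^{-6}\lesssim1/\ell.$$

**Step 3: the two runs coincide.** Suppose (15) and (16) hold. Then $\chi(z_k)\psi(\langle u_j,z_k\rangle)=0$ for every $k$, since the first factor vanishes at inactive points and the second at active ones. Thus $f(z_k)=f^{(j)}(z_k)$, and by induction $x_k=z_k$ for all $k\ge1$. If $x_Q\in S$, then $x_Q$ is active, and (15) and (16) place it in $A_j$. $\square$

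**Completing the proof.** Suppose an algorithm attains $\mathrm{FI}\le\varepsilon$ on every admissible pair with fewer than $dLK/(\varepsilon\ell^{60})$ expected queries. By (12), this number is at most $Q/\ell^2$. Run the algorithm on the random pair $(f,\mu)$, which is admissible on $\mathcal G$, and let $X$ be its output.

On $\mathcal G$, Markov's inequality shows that the algorithm makes $Q$ or more queries with probability at most $\ell^{-2}$. Stop it before its $Q$th query, and pad shorter runs with dummy queries. Lemma 6 applies to this truncated algorithm, so $\mathbb P(\mathcal G\cap\{X\in S\setminus A_j\})=o(1)$ uniformly in $j$. Together with the second claim of Lemma 5, this gives

$$\mathbb P(\mathcal G\cap\{X\in S\})=\frac1T\sum_{j=1}^T\Big[\mathbb P(\mathcal G\cap\{X\in A_j\})+\mathbb P(\mathcal G\cap\{X\in S\setminus A_j\})\Big]=o(1).$$

By Lemma 4 and the first claim of Lemma 5, the left side is $1-o(1)$. This is a contradiction for large $d_0$.

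Finally, let $K=d$. On $\mathcal G$ the pair $(f,\gamma)$ is also admissible, by Lemma 4(b). An algorithm designed for $\nu_0=\gamma$ can generate its own initial point and ignore the draw from $\mu$. Lemma 6 therefore applies to it, and the same contradiction follows. $\square$
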